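# The inertial Mann algorithm on Hadamard manifolds: a short proof of convergence or escape, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khammahawong, Chaipunya and Kumam asserted that, under Maingé's parameter conditions, the inertial Mann algorithm converges for every nonexpansive mapping with a fixed point on a finite-dimensional Hadamard manifold. Under exactly these hypotheses, we give a short proof that the iterates either converge to a fixed point or tend to infinity. Escape is impossible if the curvature is bounded below by a negative quadratic function of the distance, if the fixed point set is bounded, or if the inertial steps are summable. For every exponent greater than two in the curvature bound, we construct a surface on which escape occurs. The unrestricted assertion is therefore false.

**Keywords:** fixed point problem; Hadamard manifold; inertial Mann method; nonexpansive mapping

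**Mathematics Subject Classification:** 47H09, 47J25, 53C20

## 1. Introduction

Let $F$ be a nonexpansive self-mapping of a metric space, and consider the problem of solving

$$x=F(x). \tag{1.1}$$

Its solution set is denoted by $\mathrm{Fix}(F)$. In Hilbert spaces, Maingé [1] proved weak convergence of the inertial Mann scheme

$$y_n=x_n+\lambda_n(x_n-x_{n-1}),\qquad x_{n+1}=\gamma_ny_n+(1-\gamma_n)F(y_n) \tag{1.2}$$

when $\mathrm{Fix}(F)\neq\emptyset$ and conditions (C1)–(C3) of Section 3 hold. His analysis builds on that of Alvarez and Attouch [2].

On Hadamard manifolds, the scheme without inertia was treated by Li et al. [3]. Khammahawong et al. [4] added the inertial step and stated two convergence theorems. Their Theorem 1 assumes (C1)–(C3) together with $\sum_n\gamma_n<\infty$. Since (C3) requires $\inf_n\gamma_n>0$, that theorem is vacuously true. The substantive statement is their Theorem 2, which asserts convergence to a fixed point on every Hadamard manifold under (C1)–(C3) alone.

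The proof in [4] passes through the estimate

$$d^2(y_n,z)\le(1+\lambda_n)d^2(x_n,z)-\lambda_nd^2(x_{n-1},z)+2\lambda_nd^2(x_n,x_{n-1}). \tag{1.3}$$

Sahu et al. [5, Proposition 9] state it with $\lambda_n(1+\lambda_n)$ in place of $2\lambda_n$ and apply it to the same algorithm under other parameter conditions. Després and Pischke [6, Lemma 2.2] quote that version. However, (1.3) fails already in the hyperbolic plane (Example 1). Kristály et al. [7] pointed out similar difficulties with other Euclidean relations used on Hadamard manifolds. For a different inertial method, Andrade et al. [8] obtained results on cluster points of bounded iterates.

The aim of this article is a simple and valid convergence proof. **Theorem 2 of [4] cannot be proved at its stated strength, because it is false.** For a nonexpansive $F$ with a fixed point, and under (C1)–(C3), we establish the following instead.

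- On every Hadamard manifold, the iterates converge to a fixed point unless they tend to infinity (Theorem 1).
- They converge if the sectional curvature is at least $-C(1+r)^2$, where $r$ is the distance from a base point. They also converge, with no lower curvature bound, if $\mathrm{Fix}(F)$ is bounded or the inertial steps are summable (Theorem 2).
- They can tend to infinity if the exponent $2$ is replaced by any larger number (Theorem 3).

The simplification is to apply the Alvarez–Attouch argument to a compactly supported function of the distance. Such a function automatically has bounded Hessian, so Taylor's formula controls the inertial step. This replaces the comparison triangles, angle estimates and parallel transports used for that step in [4]. No result of [4] is used.

Section 2 recalls three standard geometric facts. Section 3 proves the convergence theorems, and Section 4 applies them to inclusion and equilibrium problems. Section 5 contains the counterexamples, and Section 6 concludes.

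## 2. Preliminaries

Throughout, $M$ is a finite-dimensional *Hadamard manifold*, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is $d$. Closed bounded subsets of $M$ are compact. Each map $\exp_z$ is a diffeomorphism, so $d^2(\cdot,z)=\|\exp_z^{-1}(\cdot)\|^2$ is smooth.

A mapping $F:M\to M$ is *nonexpansive* if $d(F(x),F(y))\le d(x,y)$ for all $x,y$. A sequence *tends to infinity* if it has no bounded subsequence. We write $[t]_+=\max\{t,0\}$. The notation $\operatorname{Hess}h\le L$ means that $(h\circ\varphi)''\le L\|\varphi'\|^2$ along geodesics $\varphi$.

**Proposition 1.** [9, Chapter 1] *For every geodesic $\varphi:[0,1]\to M$, every $z\in M$ and every $s\in[0,1]$,*

$$d^2(\varphi(s),z)\le(1-s)d^2(\varphi(0),z)+s\,d^2(\varphi(1),z)-s(1-s)d^2(\varphi(0),\varphi(1)).$$

The next two facts are needed only for Theorem 2.

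**Proposition 2.** [9, Chapter 1] *For any geodesics $\varphi,\sigma:[0,1]\to M$, the function $s\mapsto d(\varphi(s),\sigma(s))$ is convex.*

**Proposition 3.** (Hessian comparison [10, Chapter 11]) *Let $r=d(x,z)$ and $k>0$. If the sectional curvatures are at least $-k^2$ on the closed ball of radius $r$ about $z$, then at the point $x$,*

$$\operatorname{Hess}d^2(\cdot,z)\le2kr\coth(kr)\le2(1+kr),$$

*where the middle term is read as $2$ when $r=0$.*

## 3. Main results

**Algorithm 1.** [4] Given $F:M\to M$ and $x_0,x_1\in M$, define for $n\ge1$

$$y_n:=\exp_{x_n}\big(-\lambda_n\exp_{x_n}^{-1}x_{n-1}\big), \tag{3.1}$$

$$x_{n+1}:=T_n(y_n),\quad\text{where}\quad T_n(p):=\exp_p\big((1-\gamma_n)\exp_p^{-1}F(p)\big). \tag{3.2}$$

The parameters are required to satisfy, for some constants $\lambda,\underline\gamma,\overline\gamma$:

(C1) $0\le\lambda_n\le\lambda<1$ for all $n\geq 1$;

(C2) $\sum_{n=1}^\infty\lambda_nd^2(x_n,x_{n-1})<\infty$;

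(C3) $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$ for all $n\geq 1$.

**Lemma 1.** *Let $h\in C^2(M)$ be bounded below, with $\operatorname{Hess}h\le L$ for some $L\ge0$. If the sequences of Algorithm 1 satisfy $h(x_{n+1})\le h(y_n)$ for all $n$, then $\{h(x_n)\}$ has a finite limit.*

*Proof.* Fix $n$. Put $D_n=d(x_n,x_{n-1})$ and $\xi(s)=h\big(\exp_{x_n}(-s\exp_{x_n}^{-1}x_{n-1})\big)$. Then $\xi''\le LD_n^2$, so Taylor's formula gives

$$\begin{aligned}
h(y_n)-h(x_n)&=\xi(\lambda_n)-\xi(0)\le\lambda_n\xi'(0)+\tfrac12L\lambda_n^2D_n^2,\\
h(x_{n-1})-h(x_n)&=\xi(-1)-\xi(0)\le-\xi'(0)+\tfrac12LD_n^2.
\end{aligned}$$

Adding $\lambda_n$ times the second inequality to the first yields

$$h(x_{n+1})-h(x_n)\le\lambda_n\big(h(x_n)-h(x_{n-1})\big)+L\lambda_nD_n^2.$$

We finish as in [2]. The numbers $\theta_n=[h(x_n)-h(x_{n-1})]_+$ satisfy $\theta_{n+1}\le\lambda\theta_n+L\lambda_nD_n^2$. Hence, for every $N$,

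$$(1-\lambda)\sum_{n=1}^N\theta_n\le\theta_1+L\sum_{n=1}^\infty\lambda_nD_n^2<\infty.$$

Thus $\sum_n\theta_n$ converges. The sequence $h(x_n)-\sum_{k=1}^n\theta_k$ is nonincreasing and bounded below, so $h(x_n)$ converges too. □

**Theorem 1.** *Let $M$ be a Hadamard manifold and $F:M\to M$ a nonexpansive mapping with $\mathrm{Fix}(F)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1 under (C1)–(C3). Then $\{x_n\}$ either converges to a fixed point of $F$ or tends to infinity.*

*Proof.* Let $z\in\mathrm{Fix}(F)$ and $\delta=\underline\gamma(1-\overline\gamma)>0$. Proposition 1 and $d(F(p),z)\le d(p,z)$ give

$$d^2(T_n(p),z)\le d^2(p,z)-\delta\,d^2(p,F(p)),\qquad p\in M. \tag{3.3}$$

Also, by (C1) and (C2),

$$d^2(x_n,y_n)=\lambda_n^2d^2(x_n,x_{n-1})\to0. \tag{3.4}$$

Suppose that $\{x_n\}$ has a bounded subsequence. Choose $R$ such that $d^2(x_n,z)\le R-1$ for infinitely many $n$, and set

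$$h:=-\big[R-d^2(\cdot,z)\big]_+^3.$$

This function is $C^2$ with compact support, so both it and its Hessian are bounded. It is a nondecreasing function of $d(\cdot,z)$, so (3.3) gives $h(x_{n+1})\le h(y_n)$. By Lemma 1, $h(x_n)$ converges, and its limit is at most $-1$. Hence $d^2(x_n,z)=R-|h(x_n)|^{1/3}$ for large $n$. We have shown that

$$\lim_{n\to\infty}d(x_n,z)\ \text{ exists and is finite for every }z\in\mathrm{Fix}(F). \tag{3.5}$$

By (3.4), $d(y_n,z)$ has the same limit. Taking $p=y_n$ in (3.3) therefore gives $d(y_n,F(y_n))\to0$. Let $x^*$ be a cluster point of $\{x_n\}$. It is also a cluster point of $\{y_n\}$, so $F(x^*)=x^*$ by continuity. For $z=x^*$, the limit in (3.5) must be zero. □

The next theorem gives three ways to exclude the second alternative.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\{x_n\}$ converges to a fixed point of $F$ if any one of the following holds:*

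(i) *there are $o\in M$ and $\kappa>0$ such that the sectional curvatures at each $x\in M$ are at least $-\kappa^2(1+d(x,o))^2$;*

(ii) *$\mathrm{Fix}(F)$ is bounded;*

(iii) *$\sum_{n=1}^\infty\lambda_nd(x_n,x_{n-1})<\infty$.*

*Proof.* Fix $z\in\mathrm{Fix}(F)$ and write $r=d(\cdot,z)$. By Theorem 1, it suffices to bound $r(x_n)$.

(i) After enlarging $\kappa$, we may assume that $o=z$. Let $h=\log(1+r^2)$. Concavity of the logarithm and Proposition 3 give

$$\operatorname{Hess}h\le\frac{\operatorname{Hess}r^2}{1+r^2}\le\frac{2+2\kappa r(1+r)}{1+r^2}\le2+4\kappa.$$

By (3.3), Lemma 1 applies. Hence $h(x_n)$ is bounded, and so is $r(x_n)$.

(ii) Choose $R>0$ so that the sphere $\{r=R\}$ contains no fixed point. By compactness and (3.3), there is $\eta>0$ such that $r(T_n(p))\le R-\eta$ for all $n$ and all $p$ on this sphere. Each $T_n$ is nonexpansive by Proposition 2.

If $r(y_n)\ge R$, let $p$ be the point where the segment from $z$ to $y_n$ meets the sphere. Then

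$$r(x_{n+1})\le d(y_n,p)+r(T_n(p))\le r(y_n)-\eta.$$

If $r(y_n)<R$, then $r(x_{n+1})<R$ by (3.3). In view of (3.4), we obtain $r(x_{n+1})\le\max\{R,r(x_n)\}$ for all large $n$.

(iii) Sum the inequalities $r(x_{n+1})\le r(y_n)\le r(x_n)+\lambda_nd(x_n,x_{n-1})$. □

**Remark 1.** (i) The first case includes all Hadamard manifolds with curvature bounded below, and hence every manifold in the numerical section of [4].

(ii) In practice, (C2) is enforced by choosing $\lambda_n$ with $\lambda_nd^2(x_n,x_{n-1})\le\epsilon_n$ for a prescribed summable sequence $\{\epsilon_n\}$. The third case applies whenever $\sum_n\sqrt{\epsilon_n}<\infty$, for instance when $\epsilon_n=2^{-n}$.

## 4. Applications

### 4.1. Inclusion problems

Let $A$ be a multivalued vector field that is *monotone*, meaning that $\langle v,\exp_x^{-1}y\rangle+\langle v',\exp_y^{-1}x\rangle\le0$ for all $v\in A(x)$ and $v'\in A(y)$. For $\mu>0$, its resolvent is

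$$J_\mu^A(x)=\{z\in M:\exp_z^{-1}x\in\mu A(z)\}.$$

By [11], $J_\mu^A$ is single-valued and nonexpansive on its domain, and its fixed point set is $A^{-1}(\mathbf 0)$. Theorems 1 and 2 give the following.

**Corollary 1.** *Suppose that $J_\mu^A$ is defined on all of $M$ and $A^{-1}(\mathbf 0)\ne\emptyset$. Under (C1)–(C3), Algorithm 1 with $F=J_\mu^A$ converges to a point of $A^{-1}(\mathbf 0)$ or tends to infinity. It converges under any of the conditions (i)–(iii) of Theorem 2.*

### 4.2. Equilibrium problems

Let $Q\subseteq M$ be nonempty, closed and geodesically convex. Let $\psi:Q\times Q\to\mathbb R$ satisfy $\psi(x,x)=0$ and $\psi(x,y)+\psi(y,x)\le0$. Put $EP(\psi)=\{x\in Q:\psi(x,y)\ge0\text{ for all }y\in Q\}$ and, for $\mu>0$,

$$R_\mu^\psi(x)=\{z\in Q:\mu\psi(z,y)\ge\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\text{ for all }y\in Q\}.$$

By [12], $R_\mu^\psi$ is single-valued and nonexpansive on its domain, and its fixed point set is $EP(\psi)$. Theorems 1 and 2 apply again.

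**Corollary 2.** *Suppose that $R_\mu^\psi$ is defined on all of $M$ and $EP(\psi)\ne\emptyset$. Under (C1)–(C3), Algorithm 1 with $F=R_\mu^\psi$ converges to a point of $EP(\psi)$ or tends to infinity. It converges under any of the conditions (i)–(iii) of Theorem 2.*

## 5. Counterexamples

The first example locates the error in the earlier argument.

**Example 1.** In the hyperbolic plane, let $\varphi$ be a unit-speed geodesic whose nearest point to $z$ is $\varphi(0)$, at distance $r>0$. From $\cosh d(\varphi(s),z)=\cosh r\cosh s$ we get

$$d^2(\varphi(s),z)=r^2+(r\coth r)s^2+O(s^4). \tag{5.1}$$

Take $x_{n-1}=\varphi(-s)$, $x_n=\varphi(0)$ and $\lambda_n>0$, so that $y_n=\varphi(\lambda_ns)$. As $s\to0$, inequality (1.3) would force $(1+\lambda_n)r\coth r\le2$. This is false for $r\ge2$.

The source of (1.3) is [4, Lemma 3], which asserts that $\|\exp_x^{-1}z-\mathrm P_{x,y}\exp_y^{-1}z\|\le d(x,y)$, where $\mathrm P$ is parallel transport. That lemma would make the derivative of $\frac12d^2(\varphi(s),z)$ a $1$-Lipschitz function of $s$, contrary to (5.1).

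**Example 2.** The vacuous Theorem 1 of [4] cannot be repaired by keeping $\sum_n\gamma_n<\infty$ and dropping the lower bound in (C3). Take $M=\mathbb R$, $F(x)=-x$, $\lambda_n=0$, $\gamma_n=(n+1)^{-2}$ and $x_1=1$. Then $x_{n+1}=(-1)^n\prod_{k=1}^n(1-2\gamma_k)$. The product has a positive limit, so $\{x_n\}$ does not converge.

We now disprove Theorem 2 of [4]. The construction starts from a self-similar orbit with constant step length in the hyperbolic plane. We shrink the metric along this orbit so that the step lengths become square-summable but not summable.

**Theorem 3.** *For every $\beta>2$, there exist a two-dimensional Hadamard manifold $M$, a point $o\in M$ and a nonexpansive mapping $F:M\to M$ with $F(o)=o$ such that:*

(i) *the curvature satisfies $K(x)\ge-C(1+d(x,o))^\beta$ for some constant $C$;*

(ii) *some sequence generated by Algorithm 1, with $\gamma_n\equiv\frac12$ and (C1)–(C3) satisfied, tends to infinity.*

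*Proof.* **Step 1: the surface.** Put $\alpha=\beta/(\beta+2)\in(\frac12,1)$ and $w(t)=(4+t^2)^{\alpha/2}$. On $M=\{(a,b)\in\mathbb R^2:b>0\}$, write $t=-\log b$ and define

$$g_\infty=\frac{da^2+db^2}{b^2},\qquad g=\frac{g_\infty}{w(t)^2},\qquad o=(0,1).$$

Here $g_\infty$ is the hyperbolic metric, and we equip $M$ with $g$. Since $\alpha<1$, the map $t\mapsto u=\int_0^tds/w(s)$ is a diffeomorphism of $\mathbb R$. In the coordinates $(u,a)$,

$$g=du^2+f^2da^2,\qquad f=e^t/w(t).$$

On a ball about $o$, the coordinate $u$ is bounded. So $f$ is bounded away from zero there, and $a$ is bounded as well. Hence $g$ is complete.

Let $m=w'/w=\alpha t/(4+t^2)$, so that $|m|\le\frac14$ and $|m'|\le\frac14$. Using $\partial_u=w\,\partial_t$, we find $f_u=e^t(1-m)$ and

$$K=-f_{uu}/f=-w^2(1-m-m')\in\big[-\tfrac32w^2,-\tfrac12w^2\big].$$

Thus $(M,g)$ is a Hadamard manifold. Moreover, $d(\cdot,o)\ge|u|\ge|t|/w(t)$, and the last quantity is at least $\frac12|t|^{1-\alpha}$ when $|t|\ge2$. Since $2\alpha/(1-\alpha)=\beta$, assertion (i) follows.

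**Step 2: a hyperbolic configuration.** Let $q=2/3$ and

$$P=(66,66),\quad P_-=q^{-1}P=(99,99),\quad P_+=qP=(44,44),\quad Y=(54,6\sqrt{51}).$$

The points $P_-,P,Y$ lie in this order on the $g_\infty$-geodesic

$$(a-165)^2+b^2=14157.$$

The point $Y$ also lies on the $g_\infty$-geodesic

$$(a-44)^2+b^2=44^2,$$

whose highest point is $P_+$. These semicircles have different centres on the $a$-axis, so they cross transversally at $Y$.

The formula $\cosh d_\infty((a,b),(a',b'))=\big((a-a')^2+b^2+b'^2\big)/(2bb')$ gives

$$\cosh d_\infty(P,Y)=\frac8{\sqrt{51}}<\frac76=\cosh d_\infty(P_-,P).$$

Therefore $\ell_\infty:=d_\infty(P,Y)/d_\infty(P_-,P)$ lies in $(0,1)$.

**Step 3: the configuration persists for $g$.** Put $\tau=\log(3/2)$ and, for integers $k\ge1$,

$$g_k=\frac{w(k\tau)^2}{w(k\tau+t)^2}\,g_\infty.$$

This is $w(k\tau)^2$ times the pullback of $g$ under $p\mapsto q^kp$. Hence that dilation carries $g_k$-geodesics to $g$-geodesics, preserving affine parameters, and the distance $d_k$ of $g_k$ satisfies

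$$d(q^kp,q^kp')=d_k(p,p')/w(k\tau). \tag{5.2}$$

We have $\log\big(w(k\tau+t)/w(k\tau)\big)=\int_0^tm(k\tau+s)\,ds$, and $m$ and all its derivatives vanish at infinity. So $g_k\to g_\infty$ smoothly on compact sets.

For $1\le k\le\infty$, let $\varphi_k$ and $\sigma_k$ be the $g_k$-geodesics determined by

$$\varphi_k(-1)=P_-,\quad\varphi_k(0)=P,\qquad\sigma_k(0)=P_+,\quad\sigma_k'(0)=(1,0).$$

The numbers $d_k(P_-,P)$ are bounded, as one sees by measuring a fixed path. Thus the vectors $\varphi_k'(0)$ are bounded. By continuous dependence for the geodesic equation, any subsequential limit of these vectors generates a $g_\infty$-geodesic that reaches $P_-$ at time $-1$. That limit must therefore be $\varphi_\infty'(0)$. It follows that $\varphi_k\to\varphi_\infty$, and likewise $\sigma_k\to\sigma_\infty$, in $C^1$ on compact intervals.

By Step 2, the map $(\ell,s)\mapsto\varphi_\infty(\ell)-\sigma_\infty(s)\in\mathbb R^2$ has a zero $(\ell_\infty,s_\infty)$ at which its derivative is invertible. Such a zero persists under $C^1$-small perturbations. So for large $k$ there are $\ell_k\to\ell_\infty$ and $s_k\to s_\infty$ with

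$$\varphi_k(\ell_k)=\sigma_k(s_k)=:(a_k,b_k),\qquad a_k\to54. \tag{5.3}$$

The reflection $(a,b)\mapsto(88-a,b)$ is a $g_k$-isometry that fixes $P_+$ and reverses $\sigma_k'(0)$. Consequently,

$$\sigma_k(-s_k)=(88-a_k,b_k). \tag{5.4}$$

**Step 4: the mapping.** As $k\to\infty$,

$$a_k-qa_{k+1}\to18,\qquad\rho_k:=\frac{(88-a_k)-q(88-a_{k+1})}{a_k-qa_{k+1}}\to\frac{17}{27}.$$

Put $\lambda=(1+\ell_\infty)/2<1$. Choose $N$ so that, for all $k\ge N$, (5.3) holds and

$$0<\ell_k\le\lambda,\qquad a_k>qa_{k+1}>0,\qquad0\le\rho_k\le1.$$

The nodes $q^ka_k$, $k\ge N$, decrease strictly to zero. Define $\chi:\mathbb R\to\mathbb R$ at these nodes by

$$\chi(q^ka_k)=q^k(88-a_k).$$

Let $\chi$ be affine between consecutive nodes, zero on $(-\infty,0]$ and constant on $[q^Na_N,\infty)$. It is continuous, and its slopes are the numbers $\rho_k$ and $0$. Hence $\chi$ is $1$-Lipschitz. Set

$$F(a,b)=(\chi(a),b).$$

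Since $g$ is the Euclidean metric multiplied by a function of $b$ alone, $F$ does not increase the length of any curve. Thus $F$ is nonexpansive, and $F(o)=o$.

**Step 5: the orbit.** Define

$$x_n=q^{N+n}P\quad(n\ge0),\qquad\lambda_n=\ell_{N+n},\quad\gamma_n=\tfrac12\quad(n\ge1).$$

Fix $n\ge1$ and write $k=N+n$. Then $x_{n-1}=q^k\varphi_k(-1)$ and $x_n=q^k\varphi_k(0)$. By (3.1), (5.3) and (5.4),

$$y_n=q^k\varphi_k(\ell_k)=q^k\sigma_k(s_k),\qquad F(y_n)=q^k\sigma_k(-s_k).$$

The midpoint of $y_n$ and $F(y_n)$ is $q^k\sigma_k(0)=q^kP_+=x_{n+1}$, which verifies (3.2).

Conditions (C1) and (C3) hold by construction. By (5.2),

$$d(x_n,x_{n-1})=d_k(P_-,P)/w(k\tau)=O(n^{-\alpha}),$$

so (C2) holds because $2\alpha>1$. Finally, $t(x_n)\to\infty$, and hence $d(x_n,o)\ge u(x_n)\to\infty$. □

## 6. Conclusions

For a nonexpansive mapping with a fixed point on a finite-dimensional Hadamard manifold, escape to infinity is the only way the inertial Mann algorithm can fail under (C1)–(C3). The proof needs only Proposition 1, compactness and Taylor's formula. Escape can occur, so Theorem 2 of [4] requires an additional hypothesis. A quadratic lower curvature bound suffices, and its exponent cannot be increased. A bounded fixed point set or summable inertial steps also suffice.

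## Acknowledgments

The summation in Lemma 1 is due to Alvarez and Attouch [2]. The passage from (3.5) to convergence is the classical Fejér–Opial argument, also used in [1, 4]. Combining Taylor's formula with Hessian bounds for the squared distance is standard in Riemannian optimization; see, for example, [13]. Logarithmic functions of the distance under a quadratic curvature bound are familiar from work on the Omori–Yau maximum principle [14].
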